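# Online Budgeted Fair Division with Donations to Charity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online fair division under budget constraints when agents may donate goods they hold to charity. A donation frees capacity, but the donated good can still be envied. Without donations, no fixed approximation to feasible envy-freeness up to $k$ goods (FEF$k$) is possible unless value densities are bounded. We show that, under common valuations, donations remove the dependence on densities, and that the optimal deterministic factor then depends on how much the $n$ agents' constraints differ. With common sizes and equal budgets, it is exactly $k/(k+1)$. With unequal budgets, no positive factor is possible for FEF1, even for two agents. If goods are small or $k\ge\ln^2 n$, however, the optimal factor is $(1+o(1))/\ln n$. With agent-specific sizes, it is zero for $n\ge 4k+3$ and $\Theta(1/n)$ for $k\ge n$.

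## 1 Introduction

Many allocation problems must treat agents fairly while respecting limits on what each of them can hold. In budget-constrained fair division [2, 17], goods have values and sizes, each bundle must fit its owner's budget, and the remaining goods form a bundle called *charity*. An agent compares her own bundle with every subset of another bundle, charity included, that would fit her budget.

Cohen, Teh, Goldberg, and Wooldridge [6] introduced the online version of this problem. They showed that, with irrevocable assignments, no deterministic algorithm guarantees $\alpha$-FEF$k$ for any fixed $\alpha>0$ and $k$. This holds for two identical agents and under any fixed enlargement of the budgets. Their guarantees without predictions therefore assume a bound $\gamma$ on the *density spread*, the ratio between the largest and smallest positive value per unit of size. For identical agents and vanishingly small goods, they proved that the optimal factor is $1/(1+\ln\gamma)$.

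Their hard instances fill the agents' budgets with goods that later become negligible. The model suggests a remedy, since it already has a recipient with unlimited capacity. We ask: *how much fairness can be recovered if agents may pass old goods on to charity?*

In online packing, a discarded item disappears. Here, everything that the agents discard accumulates in one bundle. Each donation may be negligible to its donor, while all the donations together are valuable to an agent who can hold them. We determine the cost of this effect. Throughout, valuations are common and densities are unrestricted.

**Equal budgets.** With common sizes and equal budgets, the optimal FEF$k$ factor is exactly $k/(k+1)$ for every $n$. If the algorithm may exceed budgets by a fraction $\varepsilon$, it is exactly $\min\{1,k/(k+1)+\varepsilon\}$.

**Unequal budgets.** With budgets $1$ and $2$, no positive FEF1 factor is possible. For every $k\ge3$ a positive factor exists, but it must decay with $n$. It is $\Theta(1/\log n)$ if and only if $k=\Omega(\log n)$. For $k\ge\ln^2n$, and also for FEF1 with small goods, it is
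$$\frac1{\ln n\pm O(\log\log n)}.$$
Thus the logarithmic frontier of [6] reappears with the same leading constant, and with the number of agents in place of the density spread.

**Agent-specific sizes.** Any positive factor requires removing linearly many goods, namely $k\ge(n-2)/4$. For every $k\ge n$, the optimal factor is $\Theta(1/n)$.

## 2 Related Work

**Budgets and charity.** Envy toward unallocated goods was studied by Chaudhury et al. [5], and its budget-feasible form in [2, 9, 17]. Boehmer et al. [4] study the complexity of eliminating envy from a given allocation by donating goods. These works are offline. The closest work to ours is [6], which mentions recourse in general as a future direction. The rule in Section 5 for choosing a good's recipient is adapted from the threshold policy of [6], itself related to online knapsack [18]. One of our lower bounds also uses their ascending-density calculation. Our additions concern which goods may be donated and how donations accumulate.

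**Online fair division with recourse.** He et al. [10] bound the number of reassignments needed to maintain EF1. Huang and Teh [11] allow reassignments that leave every affected agent at least as well off. Both move goods between agents and have no budgets. Biburger et al. [3] study online proportionality under eligibility constraints, which are the only constraints that distinguish agents in our lower bound of Section 6.

**Removable knapsack and free disposal.** Discarding accepted items is a standard relaxation in online packing [1, 7, 8, 12, 13]. For general values, removable knapsack has no constant deterministic competitive ratio [13], although it has one when item sizes are suitably bounded [1]. We borrow two ideas from this literature: retaining the densest goods, and following a large good by many small ones in a lower bound. In those problems, discarded items impose no constraint on other agents.

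## 3 Preliminaries

There are $n$ agents with known budgets $B_i>0$. When a good $g$ arrives, the algorithm learns its value $v(g)\ge0$ and its sizes $s_i(g)>0$. Values and sizes are additive. A set $S$ is *feasible* for $i$ if $s_i(S)\le B_i$. Agent $i$'s current bundle is $A_i$, and charity's is $A_C$.

In each round, the algorithm assigns the arriving good to charity or to an agent, who is said to *receive* it. It may then move any goods from agents to charity; we call these moves *donations*. Every agent's bundle must be feasible for her at the end of the round. Goods never leave charity and never move between agents.

### 3.1 Size Structure

Sizes are *common* if $s_i=s$ for all $i$. In that case, the *density* of $g$ is $\rho(g)=v(g)/s(g)$. An instance is *$\sigma$-small* if $s_i(g)\le\sigma B_i$ for all $i$ and $g$.

### 3.2 Fairness Guarantees

**Definition 3.1 ($\alpha$-FEF$k$ [6]).** Let $\alpha\in[0,1]$ and let $k\ge1$ be an integer. An allocation is *$\alpha$-FEF$k$* if the following holds for every agent $i$ and every set $S$ that is feasible for $i$ and lies in a single bundle, possibly charity's: there is $X\subseteq S$ with $|X|\le k$ and $v(A_i)\ge\alpha\,v(S\setminus X)$.

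Algorithms are deterministic and the horizon is unknown. An algorithm *guarantees* $\alpha$-FEF$k$ if the property holds at the end of every round. We describe hard inputs adaptively; by determinism, each can be fixed in advance for a given algorithm.

Let $\alpha_{\rm com}(n,k)$ be the supremum factor that can be guaranteed for all budget vectors under common sizes. Let $\alpha_{\rm gen}(n,k)$ be the corresponding supremum under agent-specific sizes.

**Remark 3.2 (Heterogeneous valuations).** For unrestricted additive valuations $v_i$ and $n\ge2$, donations give no positive factor. This follows from a theorem of Neoh and Teh [15, Theorem 3.1]. For any $\beta\in(0,1]$ and $\ell\ge1$, they show that no deterministic algorithm assigning all goods $G$ irrevocably to agents ensures that each agent reaches $\beta v_i(G)/n$ after adding at most $\ell$ goods to her bundle.

To apply it, take unit budgets and give the $t$-th good size $2^{-t}$, so that every set is feasible. An $\alpha$-FEF$k$ allocation then satisfies $v_i(G)\le(1+n/\alpha)\,v_i(A_i\cup X)$ for some $X$ with $|X|\le nk$. Ignoring donations, and giving rejected goods to agent 1, only enlarges the bundles. This yields an algorithm of the excluded kind.

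## 4 The Exact Frontier under Equal Budgets

We begin with common sizes and unit budgets. As in [6], we allow *augmentation* $\varepsilon\ge0$: bundles may have size $1+\varepsilon$, while comparison sets still have size at most $1$.

Giving each good to the poorest agent is difficult to analyze, because a donation can lower her value. We instead balance a quantity that our donations leave unchanged. Let $c=k/(k+1)+\varepsilon$, and define the *core value* of a set $S$ by
$$F(S)=\max\Big\{\sum_{g\in S}x_gv(g):\ x\in[0,1]^S,\ \sum_{g\in S}x_gs(g)\le c\Big\}.$$

> **Algorithm 1: Core-Balance.** For each arriving good $g$:
> 1. If $s(g)>1/(k+1)$, assign $g$ to charity and end the round.
> 2. Assign $g$ to an agent $j$ minimizing $F(A_j)$.
> 3. While $s(A_j)>1+\varepsilon$, donate a least dense good of $A_j$.

**Theorem 4.1.** *Let $n,k\ge1$ and $\varepsilon\ge0$. Under common sizes and equal budgets, Core-Balance guarantees $\min\{1,\frac{k}{k+1}+\varepsilon\}$-FEF$k$. No algorithm with augmentation $\varepsilon$ guarantees a larger factor.*

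The proof is in Appendix A. For the lower bound, an agent is made to accept a good of size $1/(k+1)$. Small goods of slowly increasing density eventually force her to donate it, and in that round she cannot refill the space.

In particular, $1/2$ is the optimal FEF1 factor without augmentation. Exact FEF$k$ is attainable if and only if $\varepsilon\ge1/(k+1)$.

## 5 Unequal Budgets

We now keep sizes common and let budgets differ. From here on, $n\ge2$ and there is no augmentation.

### 5.1 No Positive FEF1 Guarantee

Core-Balance can ignore large goods because they can be removed from any comparison set. With unequal budgets, a large good may share a bundle with a small valuable one, and a single removal no longer suffices.

**Theorem 5.1.** *For every $n\ge2$, $\alpha_{\rm com}(n,1)=0$. For $n=2$, this holds with budgets $1$ and $2$.*

The proof is in Appendix B.1.

### 5.2 A Threshold Algorithm with Locked Goods

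Fix parameters $R>0$ and $\lambda\in(0,1)$. Let $W_i$ be the total value that agent $i$ has received so far, including goods she has donated. Agent $i$ *wants* a good $g$ at a given moment if
$$s_i(g)\le\lambda B_i\qquad\text{and}\qquad v(g)>R\,W_i\,\frac{s_i(g)}{B_i}.$$
Since $W_i$ never decreases, an agent who wants $g$ has wanted it ever since it arrived.

Agent $i$ *guards* $g$ if she wants it and $s(g)\le B_i/(k+1)$. A good in $A_j$ is *locked* if it is guarded by an agent whose budget is strictly smaller than $B_j$.

> **Algorithm 2: Threshold-Donate$(R,\lambda)$.** For each arriving good $g$:
> 1. If no agent wants $g$, assign it to charity and end the round.
> 2. Among the agents who want $g$, assign it to an agent $j$ minimizing $W_j$, and update $W_j$.
> 3. While $s_j(A_j)>B_j$, donate the oldest unlocked good of $A_j$.

We take $\lambda=\mu/(k+1)$ with $1+1/k\le\mu\le2$, so an agent accepts somewhat larger goods than she guards. This gap limits the space that locks occupy, however many agents there are.

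**Lemma 5.2.** *At every moment, the locked goods of $A_j$ have total size at most $p_0B_j$, where*
$$p_0=\Big(\frac1{k+1}+\frac1R\Big)\sum_{t=0}^{n-2}\mu^{-t}.$$

Locks protect agents whose budgets are smaller than the donor's. The other agents are protected by delay: before a good is donated, their received values have grown enough to make it negligible.

**Theorem 5.3.** *Let $p\ge p_0$, suppose that $x:=1-p-\lambda>0$, and put $\Lambda=(1+R\lambda)^{\max\{0,\,x/\lambda-1\}}$. Under common sizes, Threshold-Donate is well defined and guarantees $\alpha$-FEF$k$, where*
$$\frac1\alpha=\Big(1+\frac1{Rx}\Big)\Big(R+\max\Big\{1,\frac n\Lambda\Big\}\Big).$$
*On $\frac1{k+1}$-small instances, it guarantees $\alpha$-FEF1.*

The proofs are in Appendices B.2 and B.3. For large $k$, the quantity $\Lambda$ is of order $e^R$, so the bound is of order $R+ne^{-R}$. This suggests taking $R=\ln n$.

### 5.3 Lower Bounds from Accumulated Donations

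The dependence on $n$ is unavoidable, even when budgets are cardinality constraints.

**Theorem 5.4.** *Suppose an algorithm guarantees $\alpha$-FEF$k$, with $\alpha>0$, on all instances in which every good has size $1$. Let $K=1/\alpha$. Then:*

*(a) for every integer $Q>k$,*
$$n-1-k\le Q(Q+1)\,K\Big(1+\frac K{Q-k}\Big)^{Q};$$

*(b) $n-1\le4K^4e^{K+2}$.*

*Part (b) holds even if the guarantee is required only on $\sigma$-small instances, for any fixed $\sigma>0$.*

The proof is in Appendix B.4. It forces $n-1$ agents to donate goods that the last agent, who has a larger budget, could hold all at once.

### 5.4 The Logarithmic Frontier

Combining the two bounds gives our main result, proved in Appendix B.5.

**Theorem 5.5.** *The following hold, with asymptotics taken as $n\to\infty$.*

*(a) $\alpha_{\rm com}(n,k)>0$ for all $n$ and all $k\ge3$. For $k\ge4$, $\alpha_{\rm com}(n,k)\ge 2/(3n+60)$.*

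*(b) For fixed $k\ge5$,*
$$\Omega\big(n^{1/(k+2)}\big)\le\frac1{\alpha_{\rm com}(n,k)}\le O\big(n^{1/(k+1-2\sqrt{k+1})}\big).$$

*(c) For $k=k(n)$, $\alpha_{\rm com}(n,k)=\Theta(1/\log n)$ if and only if $k=\Omega(\log n)$.*

*(d) For $k\ge\ln^2n$,*
$$\ln n-4\ln\ln n-O(1)\le\frac1{\alpha_{\rm com}(n,k)}\le\ln n+O(1).$$
*The same bounds hold for the reciprocal of the optimal FEF1 factor on $\sigma$-small instances, for every $0<\sigma\le1/(2+\ln^2n)$.*

## 6 Agent-Specific Sizes

Under common sizes, any good that triggers a donation also fits every agent with a larger budget, so those agents can keep pace with the donor. With agent-specific sizes, an agent may be unable to hold any new good while the others donate goods that she values.

**Theorem 6.1.** *Let $n\ge2$ and $k\ge1$.*

*(a) If $n\ge4k+3$, then $\alpha_{\rm gen}(n,k)=0$.*

*(b) For every $k$, $\alpha_{\rm gen}(n,k)\le n/\lfloor n^2/4\rfloor$.*

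*(c) If $k\ge n$, then $\alpha_{\rm gen}(n,k)\ge(\sqrt n+\sqrt2)^{-2}$.*

*Parts (a) and (b) hold even with equal budgets, when each good either has size $1$ for an agent or is infeasible for her.*

The proof is in Appendix C. The algorithm for (c) is Threshold-Donate without locks. The lower bound retires one agent per phase, in the manner of the triangular instances for online matching [14].

## 7 Conclusion and Future Work

Donations make online budgeted fairness possible without any bound on densities. When enough goods may be removed from comparisons, the optimal factor is constant for identical constraints, of order $1/\log n$ for unequal budgets, and of order $1/n$ for agent-specific sizes.

Three gaps remain. For unequal budgets, we do not know whether FEF2 admits a positive factor for every $n$, and we have not determined the exact exponent of $n$ for fixed $k$. For agent-specific sizes, we locate the least $k$ permitting a positive factor only between $(n-2)/4$ and $n$. It would also be interesting to study randomized algorithms against an oblivious adversary, as has been done without budgets [16].

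## A Omitted Proofs for Section 4

A superscript $<g$ denotes the state immediately before $g$ is assigned.

### A.1 Proof of Theorem 4.1: The Guarantee

When agent $j$ donates $h$, her remaining goods have total size greater than $1+\varepsilon-\frac1{k+1}=c$, and each has density at least $\rho(h)$. Filling capacity $c$ in order of decreasing density therefore does not need $h$. Hence donations leave $F(A_j)$ unchanged, and every core value is nondecreasing over time. Also, $F(A_i)\le v(A_i)$.

It follows that, if $j$ receives $g$, then at the end of that round and of every later round,
$$F(A_j^{<g})\le F(A_i^{<g})\le v(A_i)\qquad\text{for all }i.\tag{1}$$
Fix an agent $i$ and a set $S$ with $s(S)\le1$.

**Comparisons with agents.** Suppose $\varnothing\ne S\subseteq A_j$, and let $g$ be the last good that $j$ received. Then $S\setminus\{g\}\subseteq A_j^{<g}$. Taking a fraction $\min\{1,c\}$ of each of these goods uses capacity at most $c$. By (1),
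$$\min\{1,c\}\,v(S\setminus\{g\})\le F(A_j^{<g})\le v(A_i).$$

**Comparisons with charity.** Suppose $S\subseteq A_C$. Let $X$ consist of the goods of $S$ of size greater than $1/(k+1)$, so that $|X|\le k$.

Each $h\in S\setminus X$ was donated by some agent $j$ in a round in which she received some good $g$. Just before that donation, her bundle had size greater than $1+\varepsilon$ and all its goods had density at least $\rho(h)$. Those other than $g$ had total size greater than $c$ and belonged to $A_j^{<g}$. Thus $F(A_j^{<g})\ge c\rho(h)$, and (1) gives $c\rho(h)\le v(A_i)$. Since $s(S\setminus X)\le1$, we obtain $c\,v(S\setminus X)\le v(A_i)$. ∎

### A.2 Proof of Theorem 4.1: Optimality

The next lemma is also used for Theorem 5.1.

**Lemma A.1.** *Assume common sizes and $B_1=1$, with the other budgets arbitrary. Consider an algorithm with augmentation $\varepsilon$ that guarantees $\alpha$-FEF$k$. At the end of a round, there cannot be numbers $b,\rho_0>0$ and a nonempty set $H\subseteq A_1$ of goods, each of size at least $b$, such that:*

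*(i) $v(A_1\setminus H)<\big(\alpha-(1+\varepsilon-b)\big)\rho_0$; and*

*(ii) on every continuation consisting of goods of density $\rho_0$, agent 1 retains a good of $H$.*

*Proof.* Suppose otherwise. Put $u=v(A_1\setminus H)$ and $z=1+\varepsilon-b\ge0$. By (i), there are $r>1$ and an integer $Q>k$ with
$$\frac u{\rho_0}+z+\frac1Q<\frac\alpha r\Big(1-\frac kQ\Big).$$
In phase $t=0,1,\dots$, release goods of size $1/Q$ and density $\rho_t=\rho_0r^t$ until charity holds $Q$ of them. Each phase ends because budgets are finite.

During phase $t\ge1$, comparison with $Q$ charity goods of phase $t-1$ requires
$$v(A_1)\ge\alpha\Big(1-\frac kQ\Big)\frac{\rho_t}r>u+\Big(z+\frac1Q\Big)\rho_t.\tag{2}$$
While agent 1 retains a good of $H$, her new goods have total size at most $z$. Her value is then at most $v(H)+u+z\rho_t$, which violates (2) for large $t$.

She therefore gives up her last good of $H$ in some round. By (ii), that round lies in a phase $t\ge1$. Only one good arrives in it, so at its end her new goods have total size at most $z+1/Q$. Her value is at most $u+(z+1/Q)\rho_t$, contradicting (2). ∎

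Now suppose an algorithm guarantees a factor $\alpha$ with $k/(k+1)+\varepsilon<\alpha\le1$. Release goods of size $b=1/(k+1)$ and value $1$ until charity holds $k+1$ of them. From then on, agent 1 needs value at least $\alpha$.

Let $H=A_1$, which is nonempty, and let $\rho_0=\alpha/(2+2\varepsilon)$. Condition (i) holds because $\alpha>1+\varepsilon-b$. Condition (ii) holds because goods of density $\rho_0$ alone give her at most $\alpha/2$. This contradicts Lemma A.1. ∎

## B Omitted Proofs for Section 5

### B.1 Proof of Theorem 5.1

Suppose an algorithm guarantees $\alpha$-FEF1 with $\alpha\in(0,1]$. Put $\delta=\alpha/4$ and $M=8/\alpha^2$. Let $B_1=1$ and $B_2=2$, and give any further agents budget $\delta/2$.

Release up to three goods of size $\delta$, with values $M$, $M^2$, and $M^3$. Stop at the first one, $f$, that is outside $A_1$ at the end of its arrival round. Such a good exists. Otherwise, all three lie in $A_1\cup A_C$, so two share a bundle while agent 2 has nothing, violating $\alpha$-FEF1.

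From now on, measure values in units of $v(f)$. The goods preceding $f$ have total value at most $2/M=\alpha^2/4$, and agent 2 holds none of them. The good $f$ stays in $A_2\cup A_C$.

Next release five *bulky* goods, each of size $1-\delta\ge3/4$ and value $M$. The agents can hold at most three of them, so charity holds at least two. This pair is feasible for agent 2, who from now on needs value at least $\alpha M\ge8$.

Consider any continuation, possibly empty, consisting of goods of density $\rho_0=\alpha/2$. Without a bulky good, agent 2 would have value at most $1+2\rho_0\le2$. Hence both $A_2$ and $A_C$ contain a bulky good, and so $f$ shares a bundle with one. That pair has size $1$, so agent 1 needs value at least $\alpha$. Without a bulky good, she would have at most $\alpha^2/4+\alpha/2<\alpha$.

Thus the set $H$ of bulky goods in $A_1$ is nonempty and satisfies condition (ii) of Lemma A.1. Condition (i), with $b=1-\delta$ and $\varepsilon=0$, follows from
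$$\frac{\alpha^2}4<\frac{3\alpha^2}8=(\alpha-\delta)\rho_0.$$
This is a contradiction. ∎

### B.2 Proof of Lemma 5.2

We first record three properties of steps 1 and 2 of Threshold-Donate. They hold for agent-specific sizes and for any donation rule.

**Lemma B.1.** *The following hold at every moment, for all agents $i$ and $j$.*

*(a) If $P$ is a nonempty set of goods that $j$ received and that $i$ now wants, and $f$ is its last-arriving good, then $v(P\setminus\{f\})\le W_i$.*

*(b) If $S$ is feasible for $i$ and consists of goods of $s_i$-size at most $\lambda B_i$ that she does not want, then $v(S)\le RW_i$.*

*(c) Suppose that, during some interval, $j$ receives goods of total $s_j$-size at least $yB_j$, where $y\ge0$. Then $W_j$ at the end of the interval is at least $\max\{1+Ry,(1+R\lambda)^{y/\lambda}\}$ times its value at the start.*

*Proof.* (a) Agent $i$ wanted $f$ when it arrived, so $v(P\setminus\{f\})\le W_j^{<f}\le W_i^{<f}\le W_i$.

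(b) Sum the inequalities $v(g)\le RW_is_i(g)/B_i$ over $g\in S$.

(c) If $j$ receives a good $g$ of size $\theta B_j$, then $\theta\le\lambda$, and $W_j$ becomes at least $(1+R\theta)W_j^{<g}$. The product of these factors is at least $1+Ry$. By concavity, each factor is also at least $(1+R\lambda)^{\theta/\lambda}$. ∎

To prove Lemma 5.2, group the agents with budgets below $B_j$ into classes according to the intervals $(b/\mu,b]$, where $b=B_j\mu^{-t}$ and $t=0,1,\dots$. At most $n-1$ classes are nonempty.

Fix a nonempty class, and let $P$ be the set of goods in $A_j$ guarded by its members. Choose a member $i$ minimizing $W_i/B_i$. Each good in $P$ has size at most $b/(k+1)<\lambda B_i$ and density greater than $RW_i/B_i$. Hence $i$ wants every good in $P$.

If $P$ is nonempty, let $f$ be its last good. Lemma B.1(a) gives $v(P\setminus\{f\})\le W_i$, and the density bound then gives $s(P\setminus\{f\})\le B_i/R$. (If $W_i=0$, this set is empty, because wanted goods have positive value.) Therefore
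$$s(P)\le b\Big(\frac1{k+1}+\frac1R\Big).$$
Summing over the nonempty classes proves the lemma. ∎

### B.3 Proof of Theorem 5.3

**Donations.** Suppose $j$ has received $g$ in the current round and $s(A_j)>B_j$. By Lemma 5.2, her unlocked goods have total size greater than $(1-p)B_j=(x+\lambda)B_j$. So there is an oldest unlocked good $h$, and the algorithm is well defined.

Since $s(h)\le\lambda B_j$, the goods that $j$ received after $h$ have total size greater than $xB_j$. In particular, $h\neq g$. The goods she received strictly between $h$ and $g$ have total size at least $\max\{0,x-\lambda\}B_j$. Let $w(h)$ be the value of $W_j$ just after $h$ was received. Lemma B.1(c) gives
$$W_j\ge(1+Rx)\,w(h)\qquad\text{and}\qquad W_j^{<g}\ge\Lambda\,w(h).$$
Moreover, $W_i^{<g}\ge W_j^{<g}$ for every $i$ with $B_i\ge B_j$. Otherwise $i$ would have wanted $g$, and $j$ would not have been chosen.

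Let $D_j$ be the total value that $j$ has donated so far. If $h$ is the latest-arriving of her donated goods, then $D_j\le w(h)$. Since received values never decrease, at the end of every round we have
$$D_j\le\frac{W_j}{1+Rx},\qquad\qquad D_j\le\frac{W_i}\Lambda\quad\text{whenever }B_i\ge B_j.\tag{3}$$
As $v(A_i)=W_i-D_i$, the first inequality yields
$$W_i\le\Big(1+\frac1{Rx}\Big)v(A_i).\tag{4}$$
Now fix an agent $i$ and a set $S$ feasible for her.

**Comparisons with agents.** Suppose $S\subseteq A_j$. Remove the goods of size greater than $\lambda B_i$. There are at most $k-1$ of them, since $\lambda\ge1/k$. Also remove the last good of $S$ that $i$ wants, if there is one. By Lemma B.1(a) and (b), the remainder has value at most $(R+1)W_i$.

**Comparisons with charity.** Suppose $S\subseteq A_C$. Remove the goods of size greater than $B_i/(k+1)$, of which there are at most $k$. By Lemma B.1(b), the remaining goods that $i$ does not want have total value at most $RW_i$.

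Every other remaining good has been guarded by $i$ since its arrival. It was therefore received by some agent $j$ and later donated. It was unlocked at that time, so $B_j\le B_i$. By (3), these goods have total value at most $nW_i/\Lambda$.

In both cases, (4) gives the stated factor. On a $\frac1{k+1}$-small instance, no good is removed because of its size, so at most one good is removed in total. ∎

### B.4 Proof of Theorem 5.4

Fix integers $Q>k$ and $L\ge0$, and a real number $r>1$. Agents $1,\dots,n-1$ have budget $Q$, and agent $n$ has budget $(n-1)Q$. All goods have size $1$.

In phase $t=0,\dots,L$, release goods of value $r^t$ until, at the end of a round, $A_n$ or $A_C$ contains at least $Q$ goods of this phase. Each phase ends because budgets are finite. Agent $n$ gains at most one good per round, so she holds at most $Q$ goods of each phase. Hence
$$v(A_n)\le Q(L+1)r^L.$$

Fix an agent $i<n$. Let $P_t$ and $V_t$ be the number and total value of the goods she receives in phases $0,\dots,t$. At the end of phase $t$, another bundle contains $Q$ goods of value $r^t$. Therefore
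$$V_t\ge ar^t,\qquad\text{where }a:=\alpha(Q-k).\tag{5}$$

Suppose that $P_L\ge Q+D$ for every agent $i<n$, where $D$ is an integer with $1\le D\le Q$. Each of these agents has then donated at least $D$ goods. So charity contains $(n-1)D$ goods, each of value at least $1$, and this set is feasible for agent $n$. Consequently,
$$\alpha\big((n-1)D-k\big)\le Q(L+1)r^L.\tag{6}$$

**Part (a).** Take $r=1+1/a$ and $L=Q$. We claim that $P_t\ge t+1$ for all $t$. For $t=0$, this follows from (5).

If the claim first fails at $t\ge1$, the agent has received exactly $t$ goods by the end of phase $t$. Her $u$-th good arrived no later than phase $u-1$, for each $u\le t$. Thus
$$V_t\le\sum_{u=0}^{t-1}r^u=a(r^t-1),$$
contradicting (5). So (6) applies with $D=1$, which is (a).

**Part (b).** Take $r=1+1/K$ and $L=\lceil K(K+1)\rceil$. With $V_{-1}=0$, summation by parts and (5) give
$$P_L=\sum_{t=0}^L\frac{V_t-V_{t-1}}{r^t}=\frac{V_L}{r^L}+\Big(1-\frac1r\Big)\sum_{t<L}\frac{V_t}{r^t}\ge a\Big(1+\frac L{K+1}\Big)\ge(1+\alpha)(Q-k).$$
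For large $Q$, (6) therefore applies with $D=\lfloor\alpha Q\rfloor-2k$. Dividing by $Q$ and letting $Q\to\infty$ yields
$$\alpha^2(n-1)\le(L+1)r^L.$$
Since $K\ge1$, we have $L+1\le4K^2$ and $r^L\le e^{L/K}\le e^{K+2}$. This proves (b). The instances are $(1/Q)$-small, which gives the last assertion. ∎

### B.5 Proof of Theorem 5.5

We apply Theorem 5.3. Except in the first application, we use $p=\frac\mu{\mu-1}\big(\frac1{k+1}+\frac1R\big)\ge p_0$.

**Part (a).** For $k\ge3$, take $\mu=2$, $R=2^{n+2}$, and $p=p_0$. Then $\lambda\le1/2$ and
$$p\le\Big(\frac14+\frac1R\Big)\big(2-2^{2-n}\big)\le\frac12-2^{-n-1}.$$
Hence $x>0$, and the factor is positive.

For $k\ge4$, take $\mu=2$ and $R=20$. Then $x=1-\frac4{k+1}-\frac1{10}\ge\frac1{10}$ and $\Lambda\ge1$, so $1/\alpha\le\frac32(20+n)$.

**Part (b).** Put $z=\sqrt{k+1}$, $\mu=z/(z-1)$, and $d=z^2-2z$. For $k\ge5$, we have $1+1/k\le\mu\le2$ and $d>1$. Moreover,
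$$\lambda=\frac1{z(z-1)},\qquad p=\frac1z+\frac zR,\qquad\frac x\lambda=d-O(1/R).$$
Thus $\Lambda=\Omega(R^{d-1})$ as $R\to\infty$. Taking $R=n^{1/d}$ gives $1/\alpha=O(n^{1/d})$.

Conversely, Theorem 5.4(a) with $Q=k+1$ gives $n-1-k\le(k+1)(k+2)(1+K)^{k+2}$.

**Part (c).** For $\mu=2$, put $y=x-\lambda=1-\frac6{k+1}-\frac2R$. When $y\ge0$,
$$\ln\Lambda=y\cdot\frac{k+1}2\,\ln\Big(1+\frac{2R}{k+1}\Big).\tag{7}$$
Suppose $k\ge c_0\ln n$ for a constant $c_0>0$, and take $R=c_1\ln n$. For large $n$, we have $y\ge1/2$. Since $t\mapsto t\ln(1+R/t)$ is increasing, (7) gives
$$\ln\Lambda\ge\frac{c_0}4\ln\Big(1+\frac{2c_1}{c_0}\Big)\ln n.$$
A sufficiently large constant $c_1$ makes $\Lambda\ge n$, so $1/\alpha=O(\log n)$. Theorem 5.4(b) gives the matching bound.

Conversely, suppose that $K=O(\log n)$ is achievable while $k=o(\log n)$ along a subsequence. Theorem 5.4(a) with $Q=2k$ gives, along that subsequence,
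$$\ln(n-1-k)\le O(\log\log n)+2k\ln(1+K/k)=o(\log n),$$
a contradiction.

**Part (d).** Take $\mu=2$ and $R=\ln n$. Using $\ln(1+t)\ge t-t^2/2$ in (7), together with $k\ge R^2$, we obtain
$$\ln\Lambda\ge R\Big(1-\frac6{k+1}-\frac2R\Big)\Big(1-\frac R{k+1}\Big)=\ln n-O(1).$$
Hence $n/\Lambda=O(1)$. Since $x\to1$, it follows that $1/\alpha\le\ln n+O(1)$.

For the other bound, either $K\ge\ln n$, or Theorem 5.4(b) gives $K\ge\ln(n-1)-4\ln\ln n-2-\ln4$.

For FEF1 on $\sigma$-small instances, run the algorithm with $k=\lceil\ln^2n\rceil$. Then $\sigma\le1/(k+1)$, so the last assertion of Theorem 5.3 gives the upper bound. The last assertion of Theorem 5.4, applied with $k=1$, gives the lower bound. ∎

## C Omitted Proofs for Section 6

### C.1 Proof of Theorem 6.1(a) and (b)

Suppose an algorithm guarantees $\alpha$-FEF$k$ with $\alpha>0$. Fix integers $1\le m\le n-1$ and $D\ge1$, and give every agent the budget
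$$Q=k+1+\lceil(D-1)/\alpha\rceil.$$
Initially all agents are *active*. There are $m$ phases, and one agent retires after each. The goods of phase $t$ have size $1$ for active agents and size $Q+1$ for retired agents. Their value $V_t$ is chosen so that $\alpha V_t$ exceeds the total value of all goods from earlier phases.

Call an active agent *behind* if she has received fewer than $D$ goods of the current phase. Her value is then less than
$$(D-1+\alpha)V_t\le\alpha(Q-k)V_t.\tag{8}$$
While some agent is behind, no bundle can therefore contain $Q$ goods of the phase. This cannot last indefinitely. At least two agents are behind at the start of the phase, and their number drops by at most one per round. So, after finitely many arrivals, exactly one agent is behind. End the phase and retire her.

The retired agent cannot hold any later good, so the bound (8) on her value holds forever. Charity therefore never contains $Q$ goods of phase $t$. After all $m$ phases, it contains at most $m(Q-1)$ goods.

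Each of the $n-m$ agents who remain active has received at least $mD$ goods and holds at most $Q$. Hence $(n-m)(mD-Q)\le m(Q-1)$, that is,
$$m(n-m)D+m\le nQ.\tag{9}$$

For (a), take $D=1$ and $m=\lfloor(n+1)/2\rfloor$. Then (9) gives
$$\frac{n(n+2)}4\le m(n+1-m)\le n(k+1),$$
so $n\le4k+2$.

For (b), take $m=\lfloor n/2\rfloor$, divide (9) by $D$, and let $D\to\infty$. This gives $\lfloor n^2/4\rfloor\le n/\alpha$. ∎

### C.2 Proof of Theorem 6.1(c)

Run Threshold-Donate with $\lambda=1/2$ and $R=\sqrt{2n}$, treating every good as unlocked.

When agent $j$ donates her oldest good $h$, the goods she received after $h$ have total size greater than $B_j/2$. By Lemma B.1(c), the total value she received up to and including $h$ is at most $W_j/(1+R/2)$. This total includes everything she has donated. Therefore, at the end of every round,
$$W_j\le(1+2/R)\,v(A_j).$$

Fix an agent $i$ and any set $S$ of arrived goods that is feasible for her. Remove the good of $s_i$-size greater than $B_i/2$, if there is one. For each $j\ne i$, also remove the last good of $S$ that $j$ received and $i$ now wants, if there is one. The removed set $X$ has at most $n\le k$ goods.

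By Lemma B.1(b), the remaining goods that $i$ does not want have value at most $RW_i$. Every good that she wants was received by some agent. Those received by $i$ herself have value at most $W_i$. By Lemma B.1(a), the remaining ones received by any other given agent also have value at most $W_i$. Thus
$$v(S\setminus X)\le(R+n)W_i\le(R+n)\Big(1+\frac2R\Big)v(A_i)=(\sqrt n+\sqrt2)^2\,v(A_i).\qquad∎$$
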